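# A Short Proof of Break-Point Consistency in High-Dimensional Functional Time Series Factor Models

Claude

*Autonomous unpublished manuscript*

This note concerns Theorem 4 of Xu, Su, Liu and You (2026), which states that wild binary segmentation (WBS) with the strengthened Schwarz information criterion (sSIC) recovers the number and locations of the breaks in the factor loadings. It gives a self-contained proof based on two elementary inequalities. The original rate is obtained when the breaks are of order $T$ apart, and for every spacing once overlong search intervals are discarded. Some restriction of this kind is necessary: we show that the bound which Xu et al. import for unmodified WBS is false whenever the spacing $\delta$ satisfies $\log T\ll\delta\ll T$.

The theorem is taken in the form in which the supplement of Xu et al. proves it. Their main text, which lists their assumptions, was not available to us. All our hypotheses are therefore stated below, and we do not claim that they coincide with theirs.

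## S1 Model and main result

This section describes the estimator, states the theorem and compares its proof with earlier ones.

### S1.1 Estimation of the break points

Write $(a,c]=\{a+1,\dots,c\}$, and let $\|\cdot\|_F$ and $\|\cdot\|_2$ be the Frobenius and spectral norms. At time $t$, the values of $N$ curves at $n$ grid points form the matrix
$$
X_t=\Lambda_jF_t+u_t,\qquad t\in(t_{j-1},t_j],\quad j=1,\dots,m+1,
$$
where $0=t_0<t_1<\dots<t_{m+1}=T$. The $N\times r$ loadings are nonrandom and satisfy $\Lambda_j^\top\Lambda_j=N\mathbb I_r$. We call $t_1,\dots,t_m$ the breaks and the intervals $(t_{j-1},t_j]$ the regimes.

WBS is applied to a scalar sequence $D_t=\mu_t+\epsilon_t$, which Xu et al. build from differences of estimated loadings. As in their proof, only this signal-plus-noise form is used. The CUSUM statistic of a sequence $y$ is
$$
\tilde y_{a,c}^{\,b}=\sqrt{\frac{(b-a)(c-b)}{c-a}}\,\bigl(\bar y_{(a,b]}-\bar y_{(b,c]}\bigr),\qquad a<b<c,
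$$
where bars denote averages. It is the inner product of $y$ with a unit vector that is supported on $(a,c]$ and orthogonal to constants.

Draw $M$ independent intervals, each spanned by two independent uniform points of $\{1,\dots,T\}$. Retain those whose length is between $2$ and $L$. Ordinary WBS is the case $L=T$.

Given splits $b_1,\dots,b_{k-1}$, a retained interval $(s,e]$ is *admissible* if no earlier split satisfies $s<b_i<e$. Let $V_k$ be the maximum of $|\tilde D_{s,e}^{\,b}|$ over admissible intervals and $s<b<e$, and let $b_k$ attain it. If nothing is admissible, set $V_k=0$ and end the path. Put $\mathcal C_k=\{b_1,\dots,b_k\}$.

*Thresholded WBS* returns $\mathcal C_{k-1}$ for the first $k$ with $V_k\le\Delta_T$. This is the usual recursion, with the largest available split made first.

*The sSIC estimator* returns the set $\mathcal C_k$ on the path, $0\le k\le K$, that minimizes
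$$
\mathrm{sSIC}(k)=\frac T2\log\hat\sigma_k^2+k\log^\alpha T,\qquad
\hat\sigma_k^2=\frac1{Tn}\sum_I\min_Q\sum_{t\in I}\|X_t-QX_t\|_F^2 .
$$
Here $\alpha>1$, $I$ ranges over the segments cut out by $\mathcal C_k$, and $Q$ ranges over orthogonal projections of rank $r$. Thus $\hat\sigma_k^2$ is the residual variance of segmentwise principal components.

The output of either estimator is written $\hat t_1<\dots<\hat t_{\hat m}$.

### S1.2 Consistency of the estimators

Let $\delta$ and $\tilde\mu$ be lower bounds for the regime lengths and the jumps of $\mu$, and put
$$
q_T=T\delta^{-1}(1-\delta^2T^{-2}/9)^M .
$$
The supplement of Xu et al. asserts that, for $C_1\log^{1/2}T\le\Delta_T\le C_2\delta^{1/2}\tilde\mu$,
$$
P\Bigl(\hat m=m,\ \max_j|\hat t_j-t_j|\le C_4\tilde\mu^{-2}\log T\Bigr)\ge1-C_3/T-q_T, \tag{S1.1}
$$
and that sSIC is minimized at $m$ for large $T$. We work under the following conditions.

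**Assumption 1.**

(i) The sequence $\mu$ is nonrandom and constant on each regime, with jumps $\kappa_j=|\mu_{t_j+1}-\mu_{t_j}|\ge\tilde\mu>0$. Every regime has length at least $\delta$, a positive integer with $2\delta\le L\le T$.

(ii) For some $\tau=\tau_T>0$, the event $\mathcal B_T=\{\max_{a<b<c}|\tilde\epsilon_{a,c}^{\,b}|\le\tau\}$ has probability at least $1-C_3/T$.

This is the noise event used by Xu et al. For independent $N(0,1)$ noise, a union bound gives (ii) with $\tau=\sqrt{8\log T}$ and $C_3=1$. Define
$$
\omega=(L/\delta)^3\tau^2,\qquad h_j=18\,\omega/\kappa_j^2 .
$$

The other two assumptions are needed only for sSIC. Put
$$
P_j=\Lambda_j\Lambda_j^\top/N,\qquad \theta_j=\|P_{j+1}-P_j\|_F,\qquad \theta=\min_j\theta_j,
$$
$$
\Sigma_t=F_tF_t^\top/n,\qquad \mathbf U=(Nn)^{-1/2}(u_1,\dots,u_T).
$$

**Assumption 2.** There are constants $c_0,C_0>0$, a sequence $\nu_T=o(\log^\alpha T)$ and an event $\mathcal G_T$ of probability at least $1-\pi_T$ on which:

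(i) $c_0T\le\|\mathbf U\|_F^2\le C_0T$ and $\|\mathbf U\|_2^2\le\nu_T$;

(ii) for each break, $\sum_{t\in J}\Sigma_t\succeq c_0\delta\,\mathbb I_r$ for $J=(t_j-\lceil\delta/2\rceil,t_j]$ and for $J=(t_j,t_j+\lceil\delta/2\rceil]$;

(iii) for each break, $\theta_j^2\sum_{t\in J}\operatorname{tr}\Sigma_t\le\nu_T$ for $J=(t_j-\lfloor h_j\rfloor,t_j+\lfloor h_j\rfloor]$.

**Assumption 3.** The numbers $r$ and $K$ are fixed, $m\le K$, and $\log^\alpha T=o(\delta\theta^2)$.

Conditions involving $\tilde\mu$ or $\theta$ are void when $m=0$. Section S2.2 derives Assumption 2 from standard moment or tail conditions.

**Theorem 1.** *Let Assumption 1 hold, and let*
$$
13\sqrt\omega\le\Delta_T\le\tilde\mu\sqrt\delta/3. \tag{S1.2}
$$
*Define $\mathcal A_T=\{\hat m=m,\ |\hat t_j-t_j|\le h_j\text{ for }j=1,\dots,m\}$.*

*(i) Thresholded WBS satisfies $P(\mathcal A_T)\ge1-C_3/T-q_T$, with no bound on $m$.*

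*(ii) If Assumptions 2 and 3 also hold, then for all large $T$ the sSIC estimator satisfies $P(\mathcal A_T)\ge1-C_3/T-q_T-\pi_T$.*

Whenever $\omega\le C\log T$, part (i) gives (S1.1) with $C_1=13\sqrt C$, $C_2=1/3$ and $C_4=18C$. Part (ii) gives the same for sSIC, with a larger $C_3$, when $\pi_T=O(1/T)$. The condition on $\omega$ holds in each of the following cases.

- WBS is unmodified, $\tau^2=O(\log T)$ and $T=O(\delta)$. All three break configurations simulated by Xu et al. have such spacing. So does the equal-length case to which their proof of Lemma C.4 reduces, when $m$ is bounded.
- The spacing is arbitrary, $\tau^2=O(\log T)$ and $L=O(\delta)$.
- WBS is unmodified, the spacing is arbitrary and $\tau^2=O((\delta/T)^3\log T)$.

### S1.3 Comparisons with earlier proofs

Xu et al. take (S1.1), their Lemma C.3, from Fryzlewicz (2014, Theorem 3.2). Wang, Yu and Rinaldo (2020) report errors in the proof of that theorem and prove a version with $L=O(\delta)$ and jump-specific error bounds. Theirs is the closest earlier result to Theorem 1(i). Cho and Kirch (2022, Proposition B.1) treat unrestricted intervals, with rates that depend on the spacing. The isolating intervals and the induction over splits used below are due to Fryzlewicz (2014).

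The simplification lies in the localization step. The proofs known to us first show that the noiseless CUSUM peaks at a break, then bound its decay from the peak following Venkatraman (1992), and finally control the effect of noise on the peak. Lemma 1 replaces these three steps by one inequality, valid for every sequence and applied directly to the data. The same inequality excludes repeated detections and shows that the algorithm stops. Its picture, a concave curve touching the partial-sum path, is related to Venkatraman's argument and to the convex-hull pruning of Romano et al. (2023).

For sSIC, Xu et al. expand the estimated loadings and use rates from Ma and Su (2018). We need no estimate of the loadings. Lemma 3 handles all segmentations at once by a standard inequality from reduced-rank regression; see Bunea, She and Wegkamp (2011).

## S2 Additional results on the assumptions

This section shows that the restriction on the spacing cannot be removed, and gives sufficient conditions for Assumption 2. It is not used in the proof of Theorem 1.

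### S2.1 The spacing of the breaks

Let $\bar\Phi$ be the standard normal upper tail function.

**Theorem 2.** *Let $\delta=o(T)$ with $T-\delta$ even, and put $t_1=(T-\delta)/2$ and $t_2=(T+\delta)/2$. Let $\mu$ equal $1,0,-1$ on the three regimes, and let the $\epsilon_t$ be independent $N(0,1)$. Run WBS with $L=T$ and $M\ge18(T/\delta)^2\log T$. Put $\gamma=\delta/T+\sqrt{(\log T)/T}$. There is a constant $C$ such that, for all large $T$ and all integers $1\le d\le\delta/4$,*
$$
P\Bigl(\min_{j=1,2}|b_1-t_j|>d\Bigr)\ge\frac14\,\bar\Phi\bigl(2+C\gamma\sqrt d\bigr)^2-\frac3T .
$$

Suppose also that $\delta/\log T\to\infty$. Then the example meets the assumptions of Fryzlewicz (2014, Theorem 3.2), and $q_T\le1/T$. Fix any $C_4$ and take $d=\lceil C_4\log T\rceil$. Since $\gamma\sqrt d=o(\sqrt{\log T})$, the lower bound is $T^{-o(1)}$, which eventually exceeds every multiple of $1/T$.

Every nonempty $\mathcal C_k$ contains $b_1$. Hence (S1.1) fails for every threshold and every rule that selects from the path. If $\delta=O(T/\sqrt{\log T})$, the probability in (S1.1) does not even tend to one.

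Cho and Kirch (2022) identified intervals containing several breaks as the obstacle in the analysis of WBS. Kovács et al. (2023) remark, in their preprint version, that greedy selection is not optimal. Theorem 2 makes this explicit with two breaks. It concerns the Gaussian model from which Lemma C.3 is imported, and makes no claim about the exact distribution of estimated loading differences.

### S2.2 The factor model conditions

Suppose that Assumption 3 holds and that $\max_j\theta_j^2h_j=o(\log^\alpha T)$. The latter is automatic when $\omega=O(\log T)$ and $\theta_j=O(\kappa_j)$. As $\theta_j^2\le2r$, this includes jumps bounded away from zero.

*Moment conditions.* Let the entries of $u_t$ be centered, with variances bounded away from zero. Let each column have a covariance matrix of bounded spectral norm, and let each entry of $\sum_tu_tu_t^\top$ have variance $O(nT)$, all uniformly. Then
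$$
\|\mathbf U\|_2^2\le\|E\mathbf U\mathbf U^\top\|_2+\|\mathbf U\mathbf U^\top-E\mathbf U\mathbf U^\top\|_F=O_p\bigl(T/N+\sqrt{T/n}\bigr).
$$
Also, $\|\mathbf U\|_F^2$ has mean of order $T$ and standard deviation $O(\sqrt{T/n})$. So Assumption 2(i) holds with probability tending to one if $T/N+\sqrt{T/n}=o(\log^\alpha T)$.

Part (ii) holds if the averages of $\Sigma_t$ over its $2m$ windows have positive definite limits in probability. Part (iii) follows from Markov's inequality if $\sup_tE\operatorname{tr}\Sigma_t=O(1)$. Under these conditions $\pi_T\to0$.

*Tail conditions.* Let the entries of the $u_t$ be independent $N(0,1)$, with $T/N=o(\log^\alpha T)$. Let the $\Sigma_t$ be independent, with $E\Sigma_t\succeq c\,\mathbb I_r$ and $E\exp(c\operatorname{tr}\Sigma_t)\le2$ for some $c>0$.

The spectral norm of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\sqrt{2\log T}$ and applying Chebyshev's inequality to $\|\mathbf U\|_F^2$ gives (i). Bernstein's inequality gives (ii), because $\delta/\log T\to\infty$, and bounds the sum in (iii) by $O(h_j+\log T)$. Under these conditions $\pi_T=O(1/T)$.

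A restriction on $T/N$ is also implicit in the argument of Xu et al. Their bound on the relative gain from overfitting is at least of order $1/N$, and $T/2$ times this bound must be dominated by the penalty.

## S3 Proofs

This section proves both theorems. Since $L\ge2\delta$, condition (S1.2) implies
$$
8\tau^2\le\omega,\qquad \tau\le\tilde\mu\sqrt\delta/39,\qquad h_j\le2\delta/169<\delta/8. \tag{A.1}
$$

**Lemma 1.** *Let $y$ be any real sequence. Suppose that $b$ maximizes $|\tilde y_{s,e}^{\,x}|$ over $s<x<e$, with maximum $V$. Then, for $s\le a<b<c\le e$,*
$$
|\tilde y_{a,c}^{\,b}|^2\ge V^2\,\frac{(b-a)(c-b)(c-a)}{(e-s)^3}, \tag{A.2}
$$
$$
|\tilde y_{s,c}^{\,b}|^2\ge V^2\,\frac{c-b}{4(c-s)}. \tag{A.3}
$$

In words, a best split remains visible in smaller windows around it. Reversing time gives the counterpart of (A.3) for windows that end at $e$.

**Proof of Lemma 1:** Changing the sign of $y$ if necessary, assume $\tilde y_{s,e}^{\,b}=V$. Put
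$$
S(x)=\sum_{s<t\le x}\bigl(y_t-\bar y_{(s,e]}\bigr),\qquad w(x)=\sqrt{\frac{(x-s)(e-x)}{e-s}}.
$$
Both functions vanish at $s$ and $e$, and $S(x)=w(x)\tilde y_{s,e}^{\,x}$ in between. Therefore
$$
S(x)\le Vw(x)\quad(x=s,\dots,e),\qquad S(b)=Vw(b). \tag{A.4}
$$

Write $b=pa+qc$ with $p+q=1$. Let $v=\sqrt{(b-a)(c-b)/(c-a)}$ and $g=pw(a)+qw(c)$. By (A.4) and $(w(b)-g)^2\ge0$,
$$
v\,\tilde y_{a,c}^{\,b}=S(b)-pS(a)-qS(c)\ge V\{w(b)-g\}\ge V\,\frac{w(b)^2-g^2}{2w(b)}. \tag{A.5}
$$

The function $w^2$ is quadratic with leading coefficient $-1/(e-s)$, so
$$
g^2\le pw(a)^2+qw(c)^2=w(b)^2-\frac{(b-a)(c-b)}{e-s}.
$$
Inserting this and $2w(b)\le\sqrt{e-s}$ into (A.5) gives (A.2).

If $a=s$, then $g=w(c)(b-s)/(c-s)$, and
$$
w(b)^2-g^2=(b-s)-\frac{(b-s)^2}{c-s}=v^2 .
$$
Inserting this and $w(b)\le\sqrt{b-s}$ into (A.5) gives (A.3). ∎

**Lemma 2.** *Let Assumption 1, (S1.2) and $\mathcal B_T$ hold. Suppose that $e-s\le L$ and that $b$ maximizes $|\tilde D_{s,e}^{\,x}|$, with maximum $V>13\sqrt\omega$. Then some break $t_j$ satisfies*
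$$
|b-t_j|\le2\delta\omega/V^2\qquad\text{and}\qquad s+h_j<t_j<e-h_j .
$$

**Proof of Lemma 2:** We first find a break strictly between $s$ and $e$ that satisfies the first inequality. If $b$ is a break, take it. Otherwise let $(a,c]$ be the intersection of $(s,e]$ with the regime containing $b$. Then $a<b<c$ and $|\tilde D_{a,c}^{\,b}|\le\tau<V$, so $(a,c]\ne(s,e]$. There are three cases.

- If $s<a$ and $c<e$, then $a$ and $c$ are breaks. Hence $c-a\ge\delta$ and $\max(b-a,c-b)\ge\delta/2$, and (A.2) gives
$$
\min(b-a,c-b)\le\frac{2L^3\tau^2}{\delta^2V^2}=\frac{2\delta\omega}{V^2}.
$$
- If $a=s$ and $c<e$, then $c$ is a break, and (A.3) gives $c-b\le4L\tau^2/V^2\le\delta\omega/V^2$.
- The case $s<a$, $c=e$ is symmetric.

Call the resulting break $t_j$, and note that $|b-t_j|<\delta/8$.

Suppose that $t_j-s\le h_j$. Then $b-s<\delta/4$ by (A.1). Put $c'=\min(e,2b-s)$, so that $(s,c']\subset(t_{j-1},t_{j+1}]$. On $(s,c']$ the signal equals $\mu_{t_j+1}$ except at no more than $h_j$ points, where it differs by $\kappa_j$. By the Cauchy–Schwarz inequality,
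$$
|\tilde D_{s,c'}^{\,b}|\le\tau+\kappa_j\sqrt{h_j}=\tau+\sqrt{18\omega}.
$$
The left side equals $V$ if $c'=e$, and is at least $V/\sqrt8$ by (A.3) if $c'=2b-s$. Thus $V\le\sqrt8\,\tau+12\sqrt\omega\le13\sqrt\omega$, a contradiction. So $t_j-s>h_j$, and by symmetry $e-t_j>h_j$. ∎

**Proof of Theorem 1 (i):** Say that $(t_j-x,t_j+y]$ *isolates* $t_j$ if $x,y\in\{\lceil\delta/3\rceil,\dots,\lceil2\delta/3\rceil\}$. Such an interval lies in $(t_{j-1},t_{j+1}]$ and has length at most $2\delta\le L$.

There are at least $\delta/3$ choices for each of $x$ and $y$, so one draw isolates $t_j$ with probability at least $\delta^2/(9T^2)$. As $m\le T/\delta$, the event $\mathcal D_T$ that every break is isolated by some draw has probability at least $1-q_T$. We work on $\mathcal B_T\cap\mathcal D_T$.

Assume inductively that $b_1,\dots,b_{k-1}$ are matched with distinct breaks, each within $h_j$ of its break $t_j$. Let $t_j$ be any unmatched break. All earlier splits are more than $7\delta/8$ away from it, whereas the possible splits of its isolating interval are less than $2\delta/3$ away. That interval is therefore admissible. Evaluating its CUSUM at $t_j$ and using (A.1), we obtain
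$$
V_k\ge\kappa_j\sqrt{\delta/6}-\tau>\kappa_j\sqrt\delta/3\ge\Delta_T. \tag{A.6}
$$

Conversely, suppose that $V_k>\Delta_T$, and apply Lemma 2 to the selected interval $(s,e]$. The break $t_j$ it provides is unmatched, since otherwise an earlier split would lie strictly between $s$ and $e$. So (A.6) holds for this $j$, and
$$
|b_k-t_j|\le2\delta\omega/V_k^2\le18\omega/\kappa_j^2=h_j .
$$

Thus $V_k>\Delta_T$ exactly as long as an unmatched break remains, and each such step matches one more break. The output is $\mathcal C_m$. Since $h_j<\delta/8$, the matching preserves order, and $\mathcal A_T$ holds. ∎

For part (ii), write $\mathbf X=(Nn)^{-1/2}(X_1,\dots,X_T)=\mathbf Z+\mathbf U$, and let $\mathbf Z_t$ be the block of $\mathbf Z$ at time $t$. Let $\mathcal M_k$ be the set of $N\times nT$ matrices that have rank at most $r$ on each segment cut out by $\mathcal C_k$. Define
$$
R_k=\min_{B\in\mathcal M_k}\|\mathbf X-B\|_F^2,\qquad R_k^0=\min_{B\in\mathcal M_k}\|\mathbf Z-B\|_F^2 .
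$$
On each segment, a best approximation projects the columns onto an $r$-dimensional subspace. Hence $\hat\sigma_k^2=NR_k/T$.

**Lemma 3.** *If $k,m\le K$ and $r^*=2(K+1)r$, then*
$$
\tfrac12R_k^0-2r^*\|\mathbf U\|_2^2\le R_k-\|\mathbf U\|_F^2\le\tfrac32R_k^0+2r^*\|\mathbf U\|_2^2 .
$$

**Proof of Lemma 3:** For $B\in\mathcal M_k$, the matrix $H=\mathbf Z-B$ has rank at most $r^*$. Its singular value decomposition gives
$$
2|\operatorname{tr}(\mathbf U^\top H)|\le2\sqrt{r^*}\,\|\mathbf U\|_2\|H\|_F\le\tfrac12\|H\|_F^2+2r^*\|\mathbf U\|_2^2 .
$$
Insert this into $\|\mathbf X-B\|_F^2=\|\mathbf U\|_F^2+2\operatorname{tr}(\mathbf U^\top H)+\|H\|_F^2$ and minimize over $B$. ∎

**Proof of Theorem 1 (ii):** We work on $\mathcal B_T\cap\mathcal D_T\cap\mathcal G_T$, where all the order bounds below are deterministic. By the proof of part (i), it is enough to show that
$$
\mathrm{sSIC}(k)-\mathrm{sSIC}(m)=\frac T2\log\frac{R_k}{R_m}+(k-m)\log^\alpha T>0\qquad(k\ne m). \tag{A.7}
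$$

*The case $k=m$.* Project $\mathbf Z$ by $P_j$ on the $j$th estimated segment. The residual vanishes except at times between $t_j$ and $\hat t_j$, where it is $\pm(P_{j+1}-P_j)\mathbf Z_t$. Since $\|\mathbf Z_t\|_F^2=\operatorname{tr}\Sigma_t$, Assumption 2(iii) gives $R_m^0\le m\nu_T$. By Lemma 3, $R_m=\|\mathbf U\|_F^2+O(\nu_T)$. Consequently
$$
R_m\asymp T,\qquad R_k-R_m\ge\tfrac12R_k^0-O(\nu_T)\quad(k\le K). \tag{A.8}
$$

*The case $k>m$.* By (A.8), the first term in (A.7) is at least $-O(\nu_T)$. The second is at least $\log^\alpha T$, which dominates.

*The case $k<m$.* Some break $t_j$ is unmatched, so every split in $\mathcal C_k$ is more than $7\delta/8$ away from it. The two windows in Assumption 2(ii) therefore lie in a single segment. The sums of $\mathbf Z_t\mathbf Z_t^\top$ over these windows dominate $c_0\delta P_j$ and $c_0\delta P_{j+1}$, respectively.

For projections $P,Q$ of rank $r$, we have $\operatorname{tr}\{(\mathbb I_N-Q)P\}=\|P-Q\|_F^2/2$. Hence
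$$
R_k^0\ge\frac{c_0\delta}2\min_Q\bigl\{\|P_j-Q\|_F^2+\|P_{j+1}-Q\|_F^2\bigr\}\ge\frac{c_0\delta\theta^2}4 .
$$
Now $\nu_T=o(\delta\theta^2)$ and $\delta\theta^2/T\le2r$. By (A.8), the first term in (A.7) is thus at least a fixed positive multiple of $\delta\theta^2$ for large $T$. By Assumption 3, this exceeds $K\log^\alpha T$, which proves (A.7). ∎

**Proof of Theorem 2:** Put $\tau=\sqrt{8\log T}$ and $W(x)=\sum_{t\le x}\epsilon_t$. Consider three events: $\mathcal B_T$; the event $\max_x|W(x)|\le\tau\sqrt T$; and the event that some drawn interval $(s_0,e_0]$ has $s_0<\delta$ and $e_0>T-\delta$. The first two fail with probability at most $1/T$ each, by Gaussian union bounds. The third fails with probability at most $(1-\delta^2/T^2)^M\le1/T$. Let $\mathcal E$ be their intersection.

On $\mathcal E$, let $(s,e]$ be the interval selected at the first step. Evaluating the CUSUM of $(s_0,e_0]$ at $t_1$ gives a lower bound for $V_1$, and $|\mu_t|\le1$ gives an upper bound:
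$$
\sqrt T\{1-O(\gamma)\}\le V_1\le\sqrt{e-s}+\tau .
$$
Hence $s$ and $T-e$ are $O(\gamma T)$, and so $\bar D_{(s,e]}=O(\gamma)$. With $w$ as in Lemma 1, it also follows that
$$
V_1w'(x)=V_1\,\frac{s+e-2x}{2(e-s)w(x)}=O(\gamma)\qquad\text{for }|x-T/2|\le\delta .
$$

Since $\mu$ is nonincreasing, every CUSUM of $D$ is at least $-\tau$. The selected one is therefore positive, and (A.4) applies with $y=D$. If $|b_1-T/2|\le\delta$, then for $t_1\le x\le t_2$ and some constant $C'$,
$$
\sum_{t\le x}D_t-\sum_{t\le b_1}D_t\le V_1\{w(x)-w(b_1)\}+(x-b_1)\bar D_{(s,e]}\le C'\gamma|x-b_1| .
$$
The partial sums of $\mu$ are maximal at every such $x$. Subtracting them leaves
$$
W(x)-W(b_1)\le C'\gamma|x-b_1|. \tag{A.9}
$$

Put $x_1=t_1+2d$ and $x_2=t_2-2d$, and define
$$
\mathcal F_j=\bigl\{W(x_j)-W(y)>3C'\gamma d\ \text{ for all }y\text{ with }|y-t_j|\le d\bigr\}.
$$
On $\mathcal E\cap\mathcal F_j$, inequality (A.9) rules out $|b_1-t_j|\le d$.

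The event $\mathcal F_1$ occurs whenever both
$$
\max_{|y-t_1|\le d}|W(y)-W(t_1+d)|\le2\sqrt d
\qquad\text{and}\qquad
W(t_1+2d)-W(t_1+d)>2\sqrt d+3C'\gamma d .
$$
These two events are independent. The first has probability at least $1/2$ by Kolmogorov's maximal inequality, and the second has probability $\bar\Phi(2+3C'\gamma\sqrt d)$.

By symmetry, $P(\mathcal F_2)=P(\mathcal F_1)$. As $4d\le\delta$, the events $\mathcal F_1$ and $\mathcal F_2$ involve disjoint sets of the $\epsilon_t$ and are independent. Therefore
$$
P(\mathcal E\cap\mathcal F_1\cap\mathcal F_2)\ge\frac14\,\bar\Phi\bigl(2+3C'\gamma\sqrt d\bigr)^2-\frac3T ,
$$
which is the assertion with $C=3C'$. ∎
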